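\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}

\begin{document}
\title[Sharp bounds for the stable manifold iteration]{Sharp worst-case radius and error of the stable manifold iteration in control theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the iteration of Sakamoto and van der Schaft for stable manifolds of Hamilton-Jacobi equations. As in a theorem of Chen and Zhu, we assume that the stable linear part satisfies $\|e^{Bt}\|\le ae^{-bt}$ and that the nonlinear terms have Lipschitz constant $M(l)l$ on the ball of radius $l$, with $M$ nondecreasing. In every state dimension $d\ge2$ we find the largest radius of convergence that these data guarantee, the exact worst-case error of each iterate, and the optimal convergence ratio $\mu$. For constant $M$ the radius is $8b/(9a^2M)$, against the known $3b/(16a^2M)$, and on the known ball the ratio $1/2$ drops below $1/9$. The extremal examples are Hamilton-Jacobi equations, not necessarily concave in the costate when $a>1$. For smooth Hamiltonians, and strictly inside the radius, we also construct Lagrangian approximate stable manifolds with error $O(k\mu^{2k})$ at step $k$.
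\end{abstract}
\maketitle

\section{Introduction}

Infinite horizon optimal control and $H^\infty$ control lead to stationary Hamilton-Jacobi equations. The graph of the gradient of a stabilizing solution lies in the stable manifold of the associated Hamiltonian system (see e.g. \cite{vdS,SvdS}), so a feedback law can be obtained by computing this manifold. Sakamoto and van der Schaft \cite{SvdS} did so by successive approximations of Lyapunov-Perron type. To use their method one must know for which initial values $\xi$ it converges, and how many steps are needed.

Chen and Zhu \cite[Theorem 3.1]{CZ} gave an explicit answer. Suppose that the stable linear part satisfies $\|e^{Bt}\|\le ae^{-bt}$, and that the nonlinear terms have Lipschitz constant $M(l)l$ on the ball of radius $l$, where $M$ is nondecreasing. They proved that if $M_0=M(L)$ and
\begin{equation}\label{e:CZ}
M_0L\ge\frac{3b}{8a},\qquad |\xi|\le\frac{3b}{16a^2M_0},
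\end{equation}
then the iteration converges. The errors in the stable and unstable components at step $k$ are at most $C|\xi|^22^{1-k}e^{-bt}$ and $C|\xi|^22^{1-k}e^{-2bt}$, with $C=C(a,b,M_0)$. The local manifold is then enlarged by a symplectic integrator.

There are several related results. A modified iteration, designed to be faster and to converge on a larger set, is proposed in \cite{HNSY}. Explicit lower bounds for the size of local stable manifolds of general vector fields are proved in \cite{Du}, and computer-assisted bounds for individual systems in \cite{BLM,BJM}. Later work on the control problem uses neural networks \cite{Ch} or data-driven models \cite{CZ2}. To our knowledge, neither the best radius nor the best error bound under the hypotheses of \cite{CZ} has been determined.

In this note we determine both. The radius is
\begin{equation}\label{e:rho}
\rho=\frac1b\int_0^{s_*}lM(l)\,dl,\quad\text{where } s_*>0,\quad
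a\Big(\int_0^{s_*}lM(l)\,dl\Big)^2=b\int_0^{s_*}l^2M(l)\,dl .
\end{equation}
For $|\xi|\le\rho$ the error of each iterate is bounded by that of a scalar iteration, whose convergence ratio $\mu$ is the norm of an explicit integral operator (Theorem \ref{t:main}). The radius $\rho$ is always more than $1.86$ times the one in \eqref{e:CZ}. For constant $M$ it is $8b/(9a^2M)$, a gain of $128/27$. Under \eqref{e:CZ} the ratio $1/2$ can be replaced by $1/9$ (Theorem \ref{t:const} and Remark \ref{r:compare}).

In dimension $d\ge2$, and also for $d=1$ if $a=1$, the radius and the scalar error bound cannot be improved for any choice of $a$, $b$ and $M(\cdot)$ (Theorem \ref{t:sharp}). Indeed, for every $r>\rho$ there is a Hamilton-Jacobi equation with these data whose stable manifold has no point over some $\xi$ of length $r$. Hence no other algorithm can guarantee a larger radius from the same data. Finally, for smooth Hamiltonians and $|\xi|<r<\rho$, the action of the $k$-th iterate generates a Lagrangian manifold with error $O(k\mu^{2k})$ in place of $O(\mu^k)$ (Theorem \ref{t:action}).

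Comparison with a function-valued majorant goes back to Kantorovich \cite{Ka}, and the integrated Lipschitz estimate \eqref{e:ZN} below is of the kind used by Zabrejko and Nguen \cite{ZN} (see also \cite{KZ}). In \cite{SvdS,CZ} the iterates are bounded by multiples of fixed exponentials. We keep the whole time profile of the majorant, which turns out to solve a planar Hamiltonian system. We then realize this system as a limit of Hamilton-Jacobi problems with the prescribed constant $a$.

Section \ref{s:HJ} fixes the notation. Section \ref{s:iter} states the results on the radius and the error, and Section \ref{s:action} introduces the Lagrangian approximations. In Section \ref{s:example} we return to the control problem studied in \cite{CZ}. The proofs are collected in the Appendix.

\section{The Hamilton-Jacobi equation and its separated form}\label{s:HJ}

We recall the reduction used in \cite{SvdS,CZ}. Consider
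\begin{equation}\label{e:HJ}
H(X,p)=p^Tf(X)-\frac12p^TR(X)p+q(X)=0,\qquad p=\nabla V(X),\quad X\in\R^d,
\end{equation}
where $R(X)$ is symmetric, $f(X)=AX+O(|X|^2)$ and $q(X)=\frac12X^TQX+O(|X|^3)$. As in \cite{CZ}, no sign is imposed on $R$. It is positive semidefinite in optimal control and may be indefinite in $H^\infty$ control.

Let $P$ be a symmetric solution of the Riccati equation
\begin{equation}\label{e:Ric}
PA+A^TP-PR(0)P+Q=0
\end{equation}
for which $B=A-R(0)P$ is stable, and let $S=S^T$ solve $BS+SB^T=R(0)$. The linear symplectic change of variables
\begin{equation}\label{e:T}
X=x+Sy,\qquad p=PX+y
\end{equation}
gives $H=y^TBx+h(x,y)$, where $h$ vanishes to third order at the origin. Hamilton's equations take the separated form
\begin{equation}\label{e:sys}
\dot x=Bx+n_s(x,y),\qquad \dot y=-B^Ty+n_u(x,y),
\end{equation}
with $n_s=h_y$ and $n_u=-h_x$. We write $z=(x,y)$ and $\|z\|=|x|+|y|$, where $|\cdot|$ is the Euclidean norm.

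\section{The local approximate stable manifolds: radius and error}\label{s:iter}

In this section \eqref{e:sys} need not be Hamiltonian. The hypotheses are those of \cite{CZ}, where the vanishing of $n_s,n_u$ at the origin is implicit.

\medskip
{\bf Assumption 1:} There are $a\ge1$ and $b>0$ with $\|e^{Bt}\|\le ae^{-bt}$ for $t\ge0$.

{\bf Assumption 2:} There is a nondecreasing function $M:(0,\infty)\to(0,\infty)$ such that each $n\in\{n_s,n_u\}$ satisfies $n(0)=0$ and
\[
|n(z)-n(z')|\le M(l)\,l\,\|z-z'\|\qquad\text{whenever }\|z\|,\|z'\|\le l .
\]

For $\xi\in\R^d$ put $z_{-1}=0$ and define $z_k=(x_k,y_k)$ on $[0,\infty)$ by
\begin{equation}\label{e:iter}
\begin{aligned}
x_{k+1}(t)&=e^{Bt}\xi+\int_0^te^{B(t-\tau)}n_s(z_k(\tau))\,d\tau,\\
y_{k+1}(t)&=-\int_t^\infty e^{B^T(\tau-t)}n_u(z_k(\tau))\,d\tau .
\end{aligned}
\end{equation}
Thus $z_0=(e^{Bt}\xi,0)$. By induction each $z_k$ is well defined and is $O(e^{-bt})$.

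We now describe the scalar majorant. Set $m(l)=lM(l)$ and
\begin{gather*}
N(s)=\int_0^sm(l)\,dl,\qquad G(s)=\int_0^sN(l)\,dl,\\
\Delta(s)=s^2-\frac{4a}{b}G(s),\qquad \Phi(s)=\frac{s+\sqrt{\Delta(s)}}{2a}.
\end{gather*}

\begin{lemma}\label{l:Phi}
The equation for $s_*$ in \eqref{e:rho} has exactly one positive root. There is $s_0>s_*$ such that $\Delta>0$ on $(0,s_0)$ and $\Delta<0$ on $(s_0,\infty)$. Moreover $\Phi'>0$ on $(0,s_*)$, $\Phi'<0$ on $(s_*,s_0)$, and
\[
\rho=\Phi(s_*)=\max_{[0,s_0]}\Phi .
\]
\end{lemma}

For $r>0$ put $\alpha_{-1}=\beta_{-1}=0$, $U_k=\alpha_k+\beta_k$, and
\begin{equation}\label{e:scalar}
\begin{aligned}
\alpha_{k+1}(t)&=are^{-bt}+a\int_0^te^{-b(t-\tau)}N(U_k(\tau))\,d\tau,\\
\beta_{k+1}(t)&=a\int_t^\infty e^{-b(\tau-t)}N(U_k(\tau))\,d\tau .
\end{aligned}
\end{equation}
If $r\le\rho$, let $s_r\in(0,s_*]$ solve $\Phi(s_r)=r$, and define $U,\alpha,\beta$ by
\begin{equation}\label{e:U}
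\dot U=-b\sqrt{\Delta(U)},\quad U(0)=s_r,\qquad
\alpha=\frac{U+\sqrt{\Delta(U)}}2,\quad\beta=\frac{U-\sqrt{\Delta(U)}}2 .
\end{equation}
We shall see that $e^{bt}U(t)$ increases to a finite limit $c$. Put
\[
\lambda=\frac{ac}{b}M(s_r),\qquad \chi(t)=a\,m(U(t)),
\]
and let $\mu=\mu(r)$ be the norm on $L^2((0,\infty),\chi\,dt)$ of the self-adjoint operator
\[
\cK g(t)=\int_0^\infty e^{-b|t-\tau|}\chi(\tau)g(\tau)\,d\tau .
\]
All these quantities depend only on $a$, $b$, $M(\cdot)$ and $r$. Our main result is the following.

\begin{theorem}\label{t:main}
Let Assumptions 1-2 hold, $0<r\le\rho$ and $|\xi|\le r$. Then $z_k$ converges uniformly on $[0,\infty)$ to a solution $z=(x,y)$ of \eqref{e:sys} with $x(0)=\xi$. For all $k\ge0$ and $t\ge0$ we have $\|z_k(t)\|\le U(t)\le ce^{-bt}$ and
\begin{equation}\label{e:main}
\begin{aligned}
|x_k(t)-x(t)|&\le\alpha(t)-\alpha_k(t)\le\tfrac32c\lambda^2\mu^{k-1}e^{-bt},\\
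|y_k(t)-y(t)|&\le\beta(t)-\beta_k(t)\le\tfrac12c\lambda^3\mu^{k-2}e^{-2bt}.
\end{aligned}
\end{equation}
Here $0<\mu<1$ if $r<\rho$, and $\mu=1$ if $r=\rho$. In both cases
\begin{equation}\label{e:root}
\lim_{k\to\infty}\big(\beta(0)-\beta_k(0)\big)^{1/k}=\mu .
\end{equation}
\end{theorem}

If only one value of $M$ is used, as in \eqref{e:CZ}, the bounds become elementary.

\begin{theorem}\label{t:const}
Let Assumptions 1-2 hold and $M(L)\le M_0$. Put
\[
L_0=\min\Big\{L,\frac{4b}{3aM_0}\Big\},\qquad
\rho_0=\frac{L_0}{2a}\Big(1+\sqrt{1-\frac{2aM_0L_0}{3b}}\,\Big).
\]
Let $0<r\le\rho_0$ and $|\xi|\le r$. Then the conclusions of Theorem \ref{t:main} hold with all scalar quantities computed from the constant function $M_0$. Moreover:
\begin{enumerate}
\item If $\theta\in(0,\frac13]$ solves $6\theta(1-\theta)^2=a^2M_0r/b$, then $3\theta\le\mu<3.27\,\theta$ and
\[
|x_k(t)-x(t)|\le K\mu^{k-1}e^{-bt},\qquad |y_k(t)-y(t)|\le K\mu^{k-1}e^{-2bt},
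\]
where $K=\frac{3b}{2aM_0}\big(\frac{6\theta}{1-\theta}\big)^3$.
\item If $M_0L\ge\frac{4b}{3a}$, then $\rho_0=\frac{8b}{9a^2M_0}$, and for $r=\rho_0$,
\[
\|z_k(t)-z(t)\|\le\frac{18\,b\,e^{-bt}}{aM_0(k+6)},\qquad
\beta(0)-\beta_k(0)\ge\frac{4b}{9aM_0(k+2)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:compare}
Under the hypothesis $M_0L\ge3b/(8a)$ of \cite[Theorem 3.1]{CZ},
\[
\rho\ge\rho_0\ge\Big(1+\frac{\sqrt3}2\Big)\frac{3b}{16a^2M_0}.
\]
If $\xi\ne0$ satisfies \eqref{e:CZ} and $r=|\xi|$, then $\theta<0.0335$. Hence $\mu<0.11<1/9$ and $K\le\frac25a^3M_0|\xi|^2/b$.
\end{remark}

The next theorem shows that the radius and the scalar error bounds are optimal.

\begin{theorem}\label{t:sharp}
Let $a\ge1$, $b>0$ and a positive nondecreasing function $M$ be given. Let $d\ge2$, or $d\ge1$ if $a=1$. There are a unit vector $\tilde v$ and systems \eqref{e:sys}, indexed by $\omega\ge0$, which satisfy Assumptions 1-2 with these data and have the following properties for $\xi=r\tilde v$.
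\begin{enumerate}
\item If $0<r\le\rho$, then for all $k\ge0$ and $t\ge0$, as $\omega\to\infty$,
\[
|x_k(t)-x(t)|\to\alpha(t)-\alpha_k(t),\qquad |y_k(t)-y(t)|\to\beta(t)-\beta_k(t).
\]
\item If $r>\rho$ and $\omega$ is large enough, then $|y_k(0)|\to\infty$, and \eqref{e:sys} has no bounded solution on $[0,\infty)$ with $x(0)=\xi$.
\item Each system is the separated form of an equation \eqref{e:HJ} with $f$ linear, $R$ constant and symmetric, and $\nabla q$ locally Lipschitz. If $M$ is constant, $q$ is a cubic polynomial.
\end{enumerate}
If $a=1$, the system with $\omega=0$ attains the limits in (1) and satisfies (2) for every $r>\rho$. It has $f=0$, $R=2bI$, and $q(X)>0$ for $0<|X|<s_0$.
\end{theorem}

\begin{remark}
By (1) and \eqref{e:root}, no ratio smaller than $\mu$ is valid uniformly over the class. For constant $M$, Theorem \ref{t:const}(2) shows that the worst-case error on the closed ball $|\xi|\le\rho$ has exact order $1/k$.

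The radius $\rho_0$ is also optimal when only $M(L)\le M_0$ is known. If $M_0L\ge4b/(3a)$, take $M\equiv M_0$ in Theorem \ref{t:sharp}. Otherwise take $M=M_0$ on $(0,L]$ and $M=M_1$ on $(L,\infty)$. As $M_1\to\infty$ we have $s_0\downarrow L$, while $\Phi$ is unchanged on $[0,L]$ and decreases with $M_1$ elsewhere. So $\rho\to\rho_0$.
\end{remark}

\section{Lagrangian approximation of the local stable manifolds by the action}\label{s:action}

The approximate manifold used in \cite{CZ} has boundary points $(\xi,y_k(0,\xi))$. By Theorem \ref{t:sharp}, their convergence ratio is not improved by assuming that the system is Hamiltonian. However, the Hamiltonian structure gives a better approximation from the same iterates. Define
\begin{equation}\label{e:Wk}
W_k(\xi)=\int_0^\infty\big[h(z_k)-y_k\cdot n_s(z_{k-1})\big]dt .
\end{equation}
By \eqref{e:iter}, this is the action $\int_0^\infty[y_k^TBx_k+h(z_k)-y_k\cdot\dot x_k]\,dt$ of $z_k$.

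\begin{theorem}\label{t:action}
Let Assumptions 1-2 hold with $n_s=h_y$, $n_u=-h_x$, where $h\in C^\infty(\R^{2d})$ and $h(0)=0$. Let $0<r<\rho$ and $\mu=\mu(r)$. On the ball $|\xi|<r$ the functions $W_k$ are smooth and converge to a function $W$ with $\nabla W(\xi)=y(0,\xi)$. There is a constant $C$, depending on the system and on $r$, such that for all $k\ge0$ and $|\xi|<r$,
\[
|W_k(\xi)-W(\xi)|\le C\mu^{2k},\qquad |\nabla W_k(\xi)-y(0,\xi)|\le C(k+1)\mu^{2k}.
\]
\end{theorem}

The graph of $\nabla W_k$ is exactly Lagrangian, and it stays so under each step of a symplectic integrator. Also, \eqref{e:T} gives $p\cdot dX=y\cdot dx+\frac12d(X^TPX+y^TSy)$. Hence near the origin the stabilizing solution of \eqref{e:HJ} with $V(0)=0$ is
\[
V(X)=W(\xi)+\tfrac12X^TPX+\tfrac12y^TSy,\qquad y=\nabla W(\xi),\quad X=\xi+Sy .
\]

\begin{remark}
Generating functions of stable manifolds are classical (see e.g. \cite{BN}). So is the principle that a stationary functional doubles the order of an approximation, as in Wigner's $2n+1$ rule. The value $W_k$ costs one quadrature. Its gradient requires differentiating the iteration, so the gain for the manifold is in the number of steps, and we do not claim a gain in arithmetic cost.
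\end{remark}

\section{Example}\label{s:example}

The control problem treated in \cite[Section 5]{CZ} is
\[
\dot X_1=e^{X_2}-1+u_1,\qquad \dot X_2=-X_1-\tfrac13X_1^3+u_2,
\]
with cost $\frac12\int_0^\infty(|X|^2+|u|^2)dt$. The radius obtained there is $0.125$, and the computations use $|\xi|=0.12$ and $k=3$.

Put $X=x-y$ and $p=x+y$. Our $y$ is half of the unstable variable of \cite{CZ}; this rescales the iterates $y_k$ and does not affect convergence. Then $H=2(y^TBx+h)$, and \eqref{e:sys} holds with $n_s=h_y$, $n_u=-h_x$, where
\begin{gather*}
B=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad 2h=g_1(p_1,X_2)+g_2(X_1,p_2),\\
g_1(\sigma)=\sigma_1(e^{\sigma_2}-1-\sigma_2),\qquad g_2(\sigma)=-\tfrac13\sigma_1^3\sigma_2 .
\end{gather*}
So $a=b=1$. The vectors $(p_1,X_2)$ and $(X_1,p_2)$ are linear in $z$ and have length at most $\|z\|$. The two Hessians satisfy
\begin{align*}
\|D^2g_1(\sigma)\|&\le\tfrac12e^{|\sigma|}\Big(|\sigma_1|+\sqrt{\sigma_1^2+4\sigma_2^2}\Big)\le\tfrac2{\sqrt3}|\sigma|e^{|\sigma|},\\
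\|D^2g_2(\sigma)\|&=|\sigma_1|(|\sigma_2|+|\sigma|)\le\tfrac{3\sqrt3}4|\sigma|^2 .
\end{align*}
Hence Assumption 2 holds with $M(l)=e^l/\sqrt3+3\sqrt3\,l/8$. For this function $G(1)=(3-e)/\sqrt3+\sqrt3/32<0.2168$, and therefore
\[
\rho\ge\Phi(1)>0.68 .
\]
Only a small part of the gain comes from the choice of $M$. With the same function, \eqref{e:CZ} forces $L>0.35$ and $M_0>1.046$, and so gives a radius below $0.18$.

For $|\xi|\le0.12$ we may apply Theorem \ref{t:const} with $L=0.13$, $M_0=3/4$ and $r=0.12$. Then $\theta<0.0155$, $\mu<0.051$ and $K<1.7\times10^{-3}$. In particular,
\[
|x_3(t)-x(t)|<4.5\times10^{-6}e^{-t},\qquad |y_3(t)-y(t)|<4.5\times10^{-6}e^{-2t}.
\]

\section{Conclusion}

Under Assumptions 1-2 and for $d\ge2$, the worst case of the stable manifold iteration is described by one planar Hamiltonian system. This gives the exact guaranteed radius, error and convergence ratio. For smooth Hamiltonians and strictly inside the radius, the action squares the ratio. Optimality here refers to the whole class with given $a$, $b$ and $M(\cdot)$, and a particular system may converge on a larger set. When $a>1$, we have not determined whether the additional condition $R\ge0$ allows a larger radius.

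\appendix
\section{Proofs}

We write $\cG g(t)=\int_0^\infty e^{-b|t-\tau|}g(\tau)\,d\tau$, so that $\cK g=\cG(\chi g)$. We shall use
\begin{equation}\label{e:kernel}
e^{-bt}e^{-b\tau}\le e^{-b|t-\tau|}\le e^{-bt}e^{b\tau},\qquad t,\tau\ge0 .
\end{equation}

\subsection{Proof of Lemma \ref{l:Phi}}
The quotient $N(s)/s$ increases strictly from $0$ to $\infty$. So there is $s_1>0$ such that $\Delta'(s)/2=s-2aN(s)/b$ is positive on $(0,s_1)$ and negative on $(s_1,\infty)$, and it tends to $-\infty$. The function
\[
F(s)=b\int_0^sl\,m(l)\,dl-aN(s)^2=b\big(sN(s)-G(s)\big)-aN(s)^2
\]
satisfies $F'=bm\Delta'/2$ almost everywhere. Hence $F$ and $\Delta$ each have one positive zero, $s_*$ and $s_0$ respectively. Both zeros exceed $s_1$, and each function is positive before its zero and negative after it. Expanding the square gives
\[
\Delta-(\Delta'/2)^2=4aF/b^2 .
\]
Thus $\Delta(s_*)>0$, so $s_*<s_0$. It also follows that $2a\Phi'=1+\Delta'/(2\sqrt\Delta)$ is positive on $(0,s_*)$, zero at $s_*$ and negative on $(s_*,s_0)$. Finally,
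\begin{equation}\label{e:Phi'}
\Phi-N/b=\sqrt\Delta\;\Phi'\qquad\text{on }(0,s_0),
\end{equation}
so $\Phi(s_*)=N(s_*)/b=\rho$. \hfill$\Box$

\subsection{Proof of Theorem \ref{t:main}}

\emph{Step 1. The sequence $U_k$ is uniformly bounded if and only if $r\le\rho$. In that case $\alpha_k\uparrow\alpha$ and $\beta_k\uparrow\beta$.}

Since $N$ is increasing, $\alpha_k$ and $\beta_k$ are nondecreasing in $k$. Suppose that they are uniformly bounded. Their limits $\tilde\alpha,\tilde\beta\ge0$ form a fixed point of \eqref{e:scalar}, hence a bounded solution of
\begin{equation}\label{e:planar}
\dot\alpha=-b\alpha+aN(\alpha+\beta),\qquad\dot\beta=b\beta-aN(\alpha+\beta)
\end{equation}
with $\tilde\alpha(0)=ar$. Along any solution of \eqref{e:planar}, the sum $s=\alpha+\beta$ satisfies
\[
\dot s=-b(\alpha-\beta),\qquad \ddot s=b^2\Delta'(s)/2 .
\]
So $\mathcal E=\Delta(s)-(\alpha-\beta)^2$ is conserved. The forward limit set of $(\tilde\alpha,\tilde\beta)$ is nonempty, compact and invariant, and lies in the closed positive quadrant. At a point of this set where $s$ is smallest we have $\dot s=0$ and $\ddot s\ge0$. Hence $s\in[0,s_1]$ and $\mathcal E=\Delta(s)\ge0$ there. Consequently $\tilde U=\tilde\alpha+\tilde\beta$ satisfies $(\tilde\alpha-\tilde\beta)^2\le\Delta(\tilde U)$. At $t=0$ this gives $\tilde U(0)\le s_0$ and $r\le\Phi(\tilde U(0))$. Therefore
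\begin{equation}\label{e:nec}
r\le\rho\qquad\text{and}\qquad\tilde U(0)\ge s_r .
\end{equation}

Conversely, let $r\le\rho$. On $(0,s_*]$ the function $\sqrt{\Delta(s)}/s$ takes values in $(0,1]$ and is $1-O(s)$. So the solution $U$ of \eqref{e:U} is positive, strictly decreasing and exponentially decaying. The derivative of $\log(e^{bt}U)$ is $b(1-\sqrt{\Delta(U)}/U)$, which is nonnegative and integrable. Hence $c<\infty$ and
\begin{equation}\label{e:decay}
U(t)\le ce^{-bt},\qquad\chi(t)\le b\lambda e^{-bt}.
\end{equation}
Differentiation shows that the pair $(\alpha,\beta)$ in \eqref{e:U} solves \eqref{e:planar}. It is bounded and $\alpha(0)=ar$, so it is a fixed point of \eqref{e:scalar}. By induction $\alpha_k\le\alpha$ and $\beta_k\le\beta$. Thus $\tilde U(0)\le s_r$, and \eqref{e:nec} gives equality. The two solutions of \eqref{e:planar} have the same initial value, so they coincide.

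\medskip
\emph{Step 2. Comparison and convergence.}
Let $n\in\{n_s,n_u\}$. If $\|z\|\le s$ and $\|z'-z\|\le\delta$, then
\begin{equation}\label{e:ZN}
|n(z')-n(z)|\le N(s+\delta)-N(s).
\end{equation}
To see this, cut the segment from $z$ to $z'$ into $j$ equal parts. Assumption 2 bounds the left side by $\sum_{i=1}^jm(s+i\delta/j)\,\delta/j$, which tends to the right side as $j\to\infty$.

We claim that for all $k\ge0$,
\begin{equation}\label{e:incr}
|x_k-x_{k-1}|\le\alpha_k-\alpha_{k-1},\qquad|y_k-y_{k-1}|\le\beta_k-\beta_{k-1}.
\end{equation}
For $k=0$ this is Assumption 1. If it holds up to $k$, then $\|z_{k-1}\|\le U_{k-1}$ and $\|z_k-z_{k-1}\|\le U_k-U_{k-1}$. By \eqref{e:ZN}, $|n(z_k)-n(z_{k-1})|\le N(U_k)-N(U_{k-1})$. Subtracting consecutive equations in \eqref{e:iter} and in \eqref{e:scalar} gives \eqref{e:incr} for $k+1$. In particular $\|z_k\|\le U_k\le U$. Note that Assumption 2 has been used only for $l\le s_r$.

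Put $E_k=U-U_k$. By induction from $E_{-1}=U$, each $E_k$ is positive, and
\begin{equation}\label{e:E}
E_{k+1}=a\,\cG\big(N(U)-N(U_k)\big)\le\cK E_k .
\end{equation}
By \eqref{e:kernel}, \eqref{e:decay} and dominated convergence,
\[
\sup_{t\ge0}e^{bt}E_{k+1}(t)\le\int_0^\infty e^{b\tau}\chi E_k\,d\tau\to0 .
\]
Summing \eqref{e:incr}, we find that $z_k$ converges uniformly and that the first inequality in each line of \eqref{e:main} holds. The limit is a fixed point of \eqref{e:iter}, so it solves \eqref{e:sys} with $x(0)=\xi$.

\medskip
\emph{Step 3. The geometric bounds.}
The measure $\chi\,dt$ is finite, and the kernel $e^{-b|t-\tau|}$ is bounded, symmetric and positive. So $\cK$ is compact and $\mu>0$. Since $|\langle\cK g,g\rangle|\le\langle\cK|g|,|g|\rangle$ in $L^2(\chi\,dt)$, the norm $\mu$ is an eigenvalue with an eigenfunction $\varphi\ge0$. The equation $\mu\varphi=\cK\varphi$ shows that $\varphi$ is positive, continuous and bounded. With \eqref{e:decay} it then gives $\varphi=O((1+t)e^{-bt})$. The function $\psi=e^{bt}\varphi$ satisfies
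\[
\mu\psi(t)=\int_0^\infty\min\{1,e^{-2b(\tau-t)}\}\chi(\tau)\psi(\tau)\,d\tau .
\]
So $\psi$ increases to a finite limit, which we normalize to $1$. Then
\[
\mu=\int_0^\infty\chi\psi\,d\tau\le\lambda,\qquad\mu\psi(0)=\int_0^\infty e^{-2b\tau}\chi\psi\,d\tau .
\]
In the variable $\sigma=e^{-b\tau}\in(0,1]$, the measure $\chi\psi\,d\tau$ has mass $\mu$ and density at most $\lambda$. Therefore $\mu\psi(0)\ge\lambda\int_0^{\mu/\lambda}\sigma^2d\sigma$, and
\begin{equation}\label{e:phi}
\frac{\mu^2}{3\lambda^2}e^{-bt}\le\varphi(t)\le e^{-bt}.
\end{equation}

As $M$ is nondecreasing, $N(s)\le sm(s)/2$. So $E_0\le\frac12\cK U$. Since $U\le3c\lambda^2\mu^{-2}\varphi$, \eqref{e:E} and \eqref{e:phi} give
\[
E_k(t)\le\tfrac32c\lambda^2\mu^{k-1}e^{-bt},\qquad k\ge0 .
\]
This also holds for $k=-1$, because $\mu\le\lambda$. Now $\alpha-\alpha_k\le E_k$, and
\[
\beta(t)-\beta_k(t)\le\int_t^\infty e^{-b(\tau-t)}\chi E_{k-1}\,d\tau\le\tfrac12c\lambda^3\mu^{k-2}e^{-2bt}.
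\]
This proves \eqref{e:main}.

\medskip
\emph{Step 4. The size of $\mu$.}
Let $w=-\dot U/b=\sqrt{\Delta(U)}>0$. The function $aN(U)$ is Lipschitz. Since $U$ is strictly decreasing, its derivative is $\chi\dot U$ outside a countable set. Differentiating $U=are^{-bt}+\cG(aN(U))$ and integrating by parts, we obtain
\begin{equation}\label{e:w}
w=\gamma e^{-bt}+\cK w,\qquad\gamma=a\big(r-N(s_r)/b\big).
\end{equation}
By \eqref{e:Phi'}, $\gamma>0$ for $r<\rho$ and $\gamma=0$ for $r=\rho$. Taking the inner product with $\varphi$ gives $(1-\mu)\langle w,\varphi\rangle=\gamma\langle e^{-bt},\varphi\rangle$. Hence $\mu<1$ in the first case and $\mu=1$ in the second.

\medskip
\emph{Step 5. Proof of \eqref{e:root}.}
Write \eqref{e:E} as $E_{k+1}=\cG(\chi_kE_k)$, where $a\,m(U_k)\le\chi_k\le\chi$. The monotone function $m$ has at most countably many discontinuities, so $\chi_k\to\chi$ almost everywhere. Thus
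\[
\varepsilon_k:=\frac1{\psi(0)}\int_0^\infty(\chi-\chi_k)\,d\tau\to0 .
\]
By \eqref{e:kernel} and $\psi(0)\le\psi\le1$, we have $\cG((\chi-\chi_k)\varphi)\le\varepsilon_k\varphi$. That is, $\cG(\chi_k\varphi)\ge(\mu-\varepsilon_k)\varphi$. Choose $j\ge0$ with $\varepsilon_i<\mu$ for all $i\ge j$. Again by \eqref{e:kernel}, $E_j(t)\ge E_j(0)e^{-bt}\ge E_j(0)\varphi(t)$. It follows that
\[
\beta(0)-\beta_k(0)=E_k(0)\ge E_j(0)\varphi(0)\prod_{i=j}^{k-1}(\mu-\varepsilon_i),\qquad k>j .
\]
Together with \eqref{e:main}, this proves \eqref{e:root}. \hfill$\Box$

\subsection{Proof of Theorem \ref{t:const}}
For the constant function $M_0$ we have $\Delta(s)=s^2-2aM_0s^3/(3b)$, $s_*=4b/(3aM_0)$ and $\Phi(L_0)=\rho_0$. So $s_r\le L_0\le L$. The preceding proof uses Assumption 2 only for $l\le s_r$, and therefore applies with $M_0$ in place of $M(\cdot)$.

In \eqref{e:scalar}, measure time in units of $1/b$ and $\alpha_k,\beta_k$ in units of $b/(aM_0)$. This reduces the scalar problem to $a=b=M_0=1$ and $r=6\theta(1-\theta)^2$, and leaves $\lambda$ and $\mu$ unchanged. Define $\zeta(t)\in(0,\theta]$ by
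\[
\frac{\zeta}{1-\zeta}=\frac{\theta}{1-\theta}e^{-t},\qquad\text{so that}\quad\dot\zeta=-\zeta(1-\zeta).
\]
Substitution in \eqref{e:U} shows that
\[
U=6\zeta(1-\zeta),\quad w=(1-2\zeta)U,\quad\alpha=(1-\zeta)U,\quad c=\lambda=\frac{6\theta}{1-\theta}.
\]

(1) In the variable $\sigma=\zeta/\theta$ we have $\chi\,dt=-6\theta\,d\sigma$. Hence $\mu=6\theta\,\nu(\theta)$, where $\nu(\theta)$ is the norm on $L^2(0,1)$ of the operator with the symmetric kernel
\[
\frac{\sigma(1-\theta\sigma')}{\sigma'(1-\theta\sigma)},\qquad0<\sigma\le\sigma'\le1 .
\]
This kernel is positive and nonincreasing in $\theta$, so $\nu(\frac13)\le\nu(\theta)\le\nu(0)$. Since $\mu=1$ at $\theta=\frac13$, we have $\nu(\frac13)=\frac12$.

To find $\nu(0)$, let $J_i$ denote the Bessel functions and let $j=3.8317\ldots$ be the first positive zero of $J_1$. Put $s=j\sqrt\sigma$. The identities $(s^3J_3)'=s^3J_2$, $(J_1/s)'=-J_2/s$ and $s(J_1+J_3)=4J_2$ give
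\[
\int_0^1\frac{\min(\sigma,\sigma')}{\max(\sigma,\sigma')}J_2(j\sqrt{\sigma'})\,d\sigma'=\frac{2s}{j^2}\big(J_3(s)+J_1(s)\big)=\frac8{j^2}J_2(j\sqrt\sigma).
\]
This eigenfunction is positive on $(0,1]$, so it is not orthogonal to a nonnegative eigenfunction for the eigenvalue $\nu(0)$. Hence $\nu(0)=8/j^2$, and
\[
3\theta\le\mu\le48\theta/j^2<3.27\,\theta .
\]
In particular $\lambda/\mu\le2/(1-\theta)\le3$, and \eqref{e:main} gives both bounds with $K=\frac32\lambda^3$ in the present units.

(2) Now $\theta=\frac13$ and $r=\frac89$. We have $\cK w=\cG(Uw)=w$ by \eqref{e:w}, and $U/3\le w\le U$. So
\begin{equation}\label{e:w2}
w/3\le\cG(w^2)\le w .
\end{equation}
First, $E_0=\frac12\cG(U^2)\ge w/2$. Also $e^{-t}=2\zeta/(1-\zeta)$ and $\alpha\le\frac89$, so
\[
U-w=2\zeta U=\alpha e^{-t}\le\tfrac89e^{-t}=U_0 ,
\]
which means $E_0\le w$. Next, $E_{k+1}=\cG(UE_k-E_k^2/2)$, and $E\mapsto UE-E^2/2$ is increasing on $[0,U]$. By \eqref{e:w2}, for $0\le\eta\le1$,
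\begin{align*}
E_k\le\eta w\ &\Longrightarrow\ E_{k+1}\le(\eta-\eta^2/6)w,\\
E_k\ge\eta w\ &\Longrightarrow\ E_{k+1}\ge(\eta-\eta^2/2)w .
\end{align*}
Induction yields $w/(k+2)\le E_k\le6w/(k+6)$. Since $w\le3e^{-t}$ and $w(0)=\frac49$, returning to the original units gives (2). \hfill$\Box$

\subsection{Proof of Theorem \ref{t:sharp}}
Choose unit vectors $v,\tilde v\in\R^d$ with $v\cdot\tilde v=1/a$. Then $\Pi=av\tilde v^T$ is a projection of norm $a$. Put $B=-bI-\omega(I-\Pi)$. Since
\[
e^{Bt}=e^{-bt}\big(e^{-\omega t}I+(1-e^{-\omega t})\Pi\big),
\]
Assumption 1 holds. Moreover
\[
\kappa(t):=v^Te^{Bt}\tilde v=e^{-bt}\big(a-(a-a^{-1})e^{-\omega t}\big)\ge a^{-1}e^{-bt},
\]
and $\kappa(t)\uparrow ae^{-bt}$ for $t>0$ as $\omega\uparrow\infty$.

Let $\hat G$ be the odd extension of $G$, and set
\[
\ell=v\cdot x-\tilde v\cdot y,\qquad h=-\hat G(\ell).
\]
Then $n_s=h_y=N(|\ell|)\tilde v$ and $n_u=-h_x=N(|\ell|)v$. Assumption 2 holds because $\ell$ is linear and $|\ell|\le\|z\|$. For $\xi=r\tilde v$, the iterates and $\ell_k=v\cdot x_k-\tilde v\cdot y_k$ satisfy
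\begin{equation}\label{e:ext}
\begin{aligned}
v\cdot x_{k+1}(t)&=r\kappa(t)+\int_0^t\kappa(t-\tau)N(|\ell_k(\tau)|)\,d\tau,\\
-\tilde v\cdot y_{k+1}(t)&=\int_t^\infty\kappa(\tau-t)N(|\ell_k(\tau)|)\,d\tau .
\end{aligned}
\end{equation}
By induction both left sides are nonnegative, and nondecreasing in $k$ and in $\omega$. By monotone convergence, as $\omega\uparrow\infty$,
\begin{equation}\label{e:lim}
v\cdot x_k(t)\uparrow\alpha_k(t)\quad(t>0),\qquad-\tilde v\cdot y_k(t)\uparrow\beta_k(t)\quad(t\ge0).
\end{equation}

(1) The suprema over $k$ and $\omega$ commute, so \eqref{e:lim} also holds for the limits $x,y,\alpha,\beta$. Thus $v\cdot(x-x_k)\to\alpha-\alpha_k$ and $-\tilde v\cdot(y-y_k)\to\beta-\beta_k$. This includes $t=0$, where both sides of the first relation vanish. The upper bounds in \eqref{e:main} now give (1).

(2) Let $\ell_\infty=\lim_k\ell_k$, with values in $(0,\infty]$. By \eqref{e:ext},
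\begin{equation}\label{e:linf}
\ell_\infty(t)=r\kappa(t)+\int_0^\infty\kappa(|t-\tau|)N(\ell_\infty(\tau))\,d\tau .
\end{equation}
Suppose that $\ell_\infty(0)<\infty$. Then $I_i=\int_i^{i+1}N(\ell_\infty)\,d\tau$ is finite for every integer $i\ge0$. By \eqref{e:linf}, $\ell_\infty\ge a^{-1}e^{-b}I_i$ on $[i,i+1]$, and so
\[
I_i\ge N(a^{-1}e^{-b}I_i).
\]
Since $N(s)/s\to\infty$, the numbers $I_i$ are bounded independently of $i$ and $\omega$. By \eqref{e:linf} and $\kappa(t)\le ae^{-bt}$, the function $\ell_\infty$ is then bounded independently of $\omega$. If this occurred for arbitrarily large $\omega$, the continuous functions $U_k$ would be uniformly bounded by \eqref{e:lim}. For $r>\rho$ this contradicts Step 1 of the proof of Theorem \ref{t:main}.

Hence for all large $\omega$ we have $\ell_k(0)=r/a-\tilde v\cdot y_k(0)\to\infty$. A bounded solution of \eqref{e:sys} with $x(0)=\xi$ would be a fixed point of \eqref{e:iter}. By \eqref{e:ext} and induction it would satisfy $\ell\ge\ell_k$ for all $k$, which is impossible.

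(3) Choose a symmetric matrix $S$ with $Sv=-\tilde v$. We take $S=-I$ if $a=1$, and otherwise minus the orthogonal reflection that exchanges $v$ and $\tilde v$. Put
\[
P=\tfrac12I,\quad R=BS+SB^T,\quad A=B+RP,\quad Q=-PB-B^TP-PRP .
\]
Then \eqref{e:Ric} holds and $A-RP=B$. Under \eqref{e:T} we have $\ell=v\cdot X$ and $y^TBx=y^TBX-\frac12y^TRy$. Substituting $y=p-PX$ gives
\[
y^TBx+h=p^TAX-\tfrac12p^TRp+\tfrac12X^TQX-\hat G(v\cdot X).
\]
This has the form \eqref{e:HJ}. For constant $M$ we have $\hat G(s)=Ms^3/6$.

Finally, let $a=1$ and $\omega=0$. Then $\kappa(t)=e^{-bt}$, so \eqref{e:ext} coincides with \eqref{e:scalar}, and the arguments above need no limit in $\omega$. Here $A=0$, $R=2bI$ and $q(X)=\frac b4|X|^2-\hat G(v\cdot X)\ge\frac b4\Delta(|X|)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{t:action}}
Below, $C$ is independent of $k$ and of $|\xi|<r$, and a prime denotes the derivative in $\xi$. Let $\mathcal X$ be the Banach space of continuous paths $z:[0,\infty)\to\R^{2d}$ with finite norm $\|z\|_\varphi=\sup_t\|z(t)\|/\varphi(t)$. By \eqref{e:phi}, the weight $\varphi$ is comparable to $e^{-bt}$. Write \eqref{e:iter} as $z_{k+1}=z_0+\cT(z_k)$. By Taylor's formula and $n_s,n_u=O(\|z\|^2)$, the map $\cT:\mathcal X\to\mathcal X$ is smooth, and its derivatives are bounded on bounded sets. So $z_k$ and $\dot z_k$ are smooth $\mathcal X$-valued functions of $\xi$, and $W_k$ is smooth.

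Assumption 2, the bound $\|z_k(t)\|\le U(t)$ and $\cK\varphi=\mu\varphi$ give $\|D\cT(z_k)\|\le\mu<1$. Hence $\|z_k'\|_\varphi\le C$. Put $\delta_k=z_{k+1}-z_k$. By Theorem \ref{t:main} and the identity
\[
\delta_k'=D\cT(z_k)\delta_{k-1}'+\big(D\cT(z_k)-D\cT(z_{k-1})\big)z_{k-1}',\qquad k\ge0,
\]
we obtain
\begin{equation}\label{e:delta}
\|\delta_k\|_\varphi\le C\mu^k,\qquad\|\delta_k'\|_\varphi\le C(k+2)\mu^k,\qquad k\ge-1 .
\end{equation}

Consider the quadratic form $\cQ(z)=\int_0^\infty y\cdot(Bx-\dot x)\,dt$, so that $W_k=\cQ(z_k)+\int_0^\infty h(z_k)\,dt$. For $\eta=(\eta^x,\eta^y)$ with $\eta,\dot\eta\in\mathcal X$, integration by parts and \eqref{e:iter} give
\begin{equation}\label{e:DQ}
D\cQ(z_k)\eta=y_k(0)\cdot\eta^x(0)-\int_0^\infty\nabla h(z_{k-1})\cdot\eta\,dt .
\end{equation}
For $k\ge0$ we have $\delta_k^x(0)=0$ and $\cQ(z_{k+1})-\cQ(z_k)=\frac12\big(D\cQ(z_k)+D\cQ(z_{k+1})\big)\delta_k$. By \eqref{e:DQ} and Taylor's formula,
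\begin{align*}
W_{k+1}-W_k=\int_0^\infty\!\!\int_0^1\Big\{&(1-\sigma)D^2h(z_k+\sigma\delta_k)[\delta_k,\delta_k]\\
&+\tfrac12D^2h(z_{k-1}+\sigma\delta_{k-1})[\delta_{k-1},\delta_k]\Big\}\,d\sigma\,dt .
\end{align*}
The derivatives of $h$ are evaluated in the compact ball $\|z\|\le s_r$. By \eqref{e:delta}, the integrand is at most $C\mu^{2k}e^{-2bt}$ in absolute value, and its $\xi$-derivative is at most $C(k+1)\mu^{2k}e^{-2bt}$. Summing over $k$, we see that $W_k$ converges in $C^1$ to a function $W$, with
\[
|W_k-W|\le C\mu^{2k},\qquad|\nabla W_k-\nabla W|\le C(k+1)\mu^{2k}.
\]
It remains to identify $\nabla W$. Taking $\eta=\partial z_k/\partial\xi_i$ in \eqref{e:DQ} gives
\[
\nabla W_k(\xi)=y_k(0,\xi)+\int_0^\infty(z_k')^T\big(\nabla h(z_k)-\nabla h(z_{k-1})\big)\,dt .
\]
The integral is $O(\mu^k)$, so $\nabla W(\xi)=y(0,\xi)$. \hfill$\Box$

\end{document}
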